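# Content-Style Identifiability from Two Unaligned Domains: Unknown Latent Dimensions and a Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering content and style from unaligned domains is a basic step in domain translation and controlled generation. Shrestha and Fu (2025) stated that sparsity-regularized latent distribution matching (LDM) recovers both without knowing their dimensions. Their theorem relies on a *domain variability* assumption that is standard in this literature. We show that no model satisfies this assumption. Moreover, content of dimension at least two is never identifiable from LDM if its density is smooth, however many domains are observed.

We then prove a stronger conclusion under conditions that hold generically. If the latent densities are less regular than the Jacobian of the encoder, any two distinct domains suffice, the output dimensions are arbitrary, and sparsity is unnecessary: every LDM solution with nonconstant content identifies both blocks and both dimensions. Content and style may even be dependent. The regularity threshold is sharp: for $C^{r+1}$ encoders, $C^\rho$ densities are generically identifiable when $\rho<r$ and, for content dimension at least two, never when $\rho>r$. At the endpoint of $C^1$ encoders and continuous densities, we show that sparse LDM generically succeeds with two domains.

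## 1 Introduction

Multi-domain data are often modeled as nonlinear mixtures of two latent blocks. The *content* has the same distribution in every domain, while the distribution of the *style* changes. Translating a sample between domains amounts to replacing its style and keeping its content. This operation is determined by the data only if the two blocks are identifiable.

For unaligned domains, Kong et al. (2022) and Xie et al. (2023) studied this question with componentwise independent latents and $2d_S+1$ domains, where $d_S$ is the style dimension. Shrestha and Fu (2025, Theorem 3.4) stated a guarantee with independent blocks, two domains and unknown dimensions. Timilsina et al. (2026) replaced independence by an orthogonality condition on the generator's Jacobian.

**Challenges.** All four works identify content through the same domain variability assumption. As we show, it is unsatisfiable. Nor can it be replaced by another assumption on the styles, because a smooth content density admits style-dependent rearrangements that no domain can detect. A valid theorem for unstructured generators therefore needs a different mechanism. Shrestha and Fu also left necessary conditions as an open problem.

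**Contributions.**

*(i) Necessary Conditions.* We prove that domain variability never holds. We also show that identifiability with content dimension at least two forces the content density to be nowhere smooth (Section 3.1).

*(ii) Identifiability without Dimension Knowledge or Sparsity.* Under an explicit and generic roughness condition, we obtain the conclusion of Shrestha and Fu as soon as the domains are not all identical. It holds for every feasible encoder with nonconstant content, and it extends to dependent content and style without any structural condition on the Jacobian (Section 3.2).

*(iii) The Sharp Threshold and Its Endpoint.* We locate the regularity at which generic identifiability turns into impossibility. We also settle the critical case of continuous densities and $C^1$ encoders (Sections 3.3 and 3.4).

**Notation.** We write $f_\#\mathbb P$ for a push-forward, and $\|\cdot\|_0$ counts nonzero entries. For real $r\ge0$, a function is $C^r$ if it has $\lfloor r\rfloor$ continuous derivatives and, for noninteger $r$, the top derivatives are locally Hölder with exponent $r-\lfloor r\rfloor$. The Banach space with the corresponding global bounds is $C^r_b$. A property is *generic* if it holds on a residual set, that is, outside a countable union of nowhere dense sets.

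## 2 Background

**The Content-Style Model.** Let $\mathcal C\subseteq\mathbb R^{d_C}$ and $\mathcal S\subseteq\mathbb R^{d_S}$ be nonempty connected open sets with $d_C,d_S\ge1$. Put $\mathcal Z=\mathcal C\times\mathcal S$ and $D=d_C+d_S$. There are $N\ge2$ domains, generated by a bijection $g:\mathcal Z\to\mathcal X$:
$$x^{(n)}=g(z^{(n)}),\qquad z^{(n)}=(c,s^{(n)}),\qquad n=1,\dots,N. \tag{1}$$
Only the law of each $x^{(n)}$ is observed.

**Latent Distribution Matching.** An encoder is a map $f=(f_C,f_S):\mathcal X\to\mathbb R^{\hat d_C}\times\mathbb R^{\hat d_S}$. It is *feasible* if
$$f_C(x^{(n)})\text{ has the same law for all }n, \tag{2a}$$
$$f_C(x^{(n)})\text{ and }f_S(x^{(n)})\text{ are independent for each }n. \tag{2b}$$
Shrestha and Fu proposed to minimize, over feasible injective encoders,
$$\mathrm{Sp}(f)=\sum_{n=1}^N\mathbb E\,\|f_S(x^{(n)})\|_0 . \tag{3}$$

Write $h=f\circ g$. We call $f$:

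- *$r$-admissible* if $h$ is injective and $C^{r+1}$;
- *nondegenerate* if $Dh$ has rank $D$ almost everywhere;
- *identifying* if $h(c,s)=(\gamma(c),\delta(s))$ on $\mathcal Z$ for injective maps $\gamma$ and $\delta$.

The case $r=0$ is the regularity used in the proofs of Shrestha and Fu. If $\hat d_C\ge d_C$ and $\hat d_S\ge d_S$, then under Assumption 3.1 below, $g^{-1}$ padded with zeros is feasible, has all three properties, and has $\mathrm{Sp}=Nd_S$.

**Domain Variability.** This is Assumption 3.2 of Shrestha and Fu and Assumption 3.3 of Timilsina et al. It concerns measurable sets $\mathcal A\subseteq\mathcal Z$ that have positive probability in every domain and are not of the form $\mathcal B\times\mathcal S$. It requires every such set to have different probabilities in some two domains.

## 3 Main Result

Unless stated otherwise, we work under the following assumption.

**Assumption 3.1 (Block Independence).** For each $n$, the blocks $c$ and $s^{(n)}$ are independent. Their densities are $e^{F}$ on $\mathcal C$ and $e^{G_n}$ on $\mathcal S$, where $F$ and $G_n$ are locally integrable.

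### 3.1 Warm Up: Necessary Conditions

**Proposition 3.2.** *Domain variability fails for every finite family of latent laws that have densities, whether or not content and style are independent.*

Under Assumption 3.1 the reason is simple. Choose $\mathcal B$ with $\mathbb P(c\in\mathcal B)=1/2$ and $\mathcal T$ with $0<\mathbb P(s^{(1)}\in\mathcal T)<1$. The checkerboard $(\mathcal B\times\mathcal T)\cup(\mathcal B^c\times\mathcal T^c)$ has probability $1/2$ in every domain. It is not of the excluded form, even up to null sets.

The next theorem shows that the difficulty goes beyond the wording of the assumption.

**Theorem 3.3 (Smooth Models Are Not Identifiable).** *Let $r\ge0$, and suppose that one of the following holds:*

*(a) $d_C\ge2$, and $F$ is $C^\rho$ on some ball for a noninteger $\rho\ge r$;*

*(b) $N\le d_S-1$, and $G_1,\dots,G_N$ are $C^\infty$ on a common ball.*

*Then some $C^{r+1}$ diffeomorphism $\tau$ of $\mathcal Z$ preserves the law of every $z^{(n)}$ but mixes the blocks. In case (a) its content output depends on $s$, and in case (b) its style output depends on $c$. The generators $g$ and $g\circ\tau^{-1}$ produce the same data, and no encoder is identifying for both.*

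Both results are proved in Appendix B. The entangled encoder $\tau\circ g^{-1}$ is feasible and exactly as sparse as $g^{-1}$. In case (a), neither extra domains nor knowledge of the dimensions can help.

### 3.2 Identifiability without Dimension Knowledge or Sparsity

Theorem 3.3(a) forces us to use irregularity of the content density. We measure it direction by direction, with a variant of the wave front set (Hörmander, 1983).

**Definition 3.4 (Roughness).** Let $H$ be locally integrable on an open set $\Omega\subseteq\mathbb R^d$. A vector $\xi\ne0$ is an *$r$-singular direction* of $H$ at $y_0$ if some $\varphi\in C^\infty(\mathbb R^d)$ with $\nabla\varphi(y_0)=\xi$ has the following property. Every neighborhood of $y_0$ supports a function $\chi\in C_c^\infty(\Omega)$ for which the signed measure $\varphi_\#(\chi H\,dy)$ on $\mathbb R$ has no $C^r$ density.

The function $H$ is *$r$-rough* if, at a dense set of points, its $r$-singular directions are not contained in $V\cup V'$ for any proper subspaces $V,V'$ with $V\cap V'=\{0\}$.

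For example, the normal to a smooth hypersurface across which $H$ jumps is $0$-singular. At most $d+1$ directions are needed, since the set
$$\Xi=\{e_1,\dots,e_d,\ e_1+\dots+e_d\}$$
suffices. Indeed, suppose $\Xi\subseteq V\cup V'$ with $V\cap V'=\{0\}$ and $\sum_i e_i\in V$. The sum of those $e_i$ that lie in $V'$ belongs to both subspaces, so it is an empty sum. Hence $V=\mathbb R^d$.

The styles can be handled either by roughness or by the following condition.

**Assumption 3.5 (Likelihood-Ratio Variability).** The map $L=(G_2-G_1,\dots,G_N-G_1)$ is continuous. The points $s$ that are isolated in their level set $L^{-1}(L(s))$ are dense in $\mathcal S$.

This holds if $L$ is $C^1$ with rank $d_S$ on a dense set, so it includes the $(d_S+1)$-domain condition of Li et al. (2023). It also holds with $N=2$ if the strict local maxima of $G_2-G_1$ are dense.

**Theorem 3.6 (Main Theorem).** *Let $r\ge0$ and let $F$ be $r$-rough. Suppose that one of the following holds:*

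*(i) $G_1$ is $r$-rough, and the style laws are not all equal;*

*(ii) Assumption 3.5.*

*Let $f$ be any feasible $r$-admissible encoder, with any output dimensions.*

*(a) Either $f_C$ is constant or $f$ is identifying. In the second case, $f_C(\mathcal X)$ and $f_S(\mathcal X)$ have Hausdorff dimensions $d_C$ and $d_S$.*

*(b) If $f$ is nondegenerate and $\mathrm{Sp}(f)<N(d_C+d_S)$, then $f$ is identifying. When $\hat d_C\ge d_C$ and $\hat d_S\ge d_S$, the minimum of (3) over feasible, nondegenerate, $r$-admissible encoders is $Nd_S$, and every minimizer is identifying.*

The proof is in Appendix C. Part (b) gives the conclusion of Shrestha and Fu, even for approximate minimizers. Part (a) says more: content cannot leak partially into the style output. The only role left for sparsity is to exclude total collapse.

The variability required in (i) cannot be weakened. If all style laws agree, then $h(c,s)=(s,c)$ is feasible. Under (i), independence can also be relaxed.

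**Theorem 3.7 (Dependent Content and Style).** *Drop Assumption 3.1. Suppose $z^{(1)}$ has log-density $F(c)+G_1(s)+K(c,s)$, where the marginal log-densities $F,G_1$ are $r$-rough and $K\in C^r$. Let the other domains have arbitrary latent laws on $\mathcal Z$ with the same content marginal, and suppose the style marginals are not all equal.*

*Let $f$ be $r$-admissible and satisfy (2a). In place of (2b), suppose that the law of $f(x^{(1)})$ has density $e^{\hat K}$ with respect to the product of its two block marginals, where $\hat K$ is a real Borel function and $\hat K\circ h\in C^r$. Then conclusion (a) of Theorem 3.6 holds.*

Thus the pointwise mutual information need only be regular, rather than zero. The true encoder satisfies this constraint.

### 3.3 The Endpoint: Continuous Densities and $C^1$ Encoders

A continuous function is never $0$-rough, and Theorem 3.3(a) requires a Hölder density. The case of continuous densities and $C^1$ encoders falls between the two and needs another argument.

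Call a continuous $F$ *rigid* if the following holds. Whenever $\psi$ is a $C^1$ diffeomorphism from a ball in $\mathcal C$ onto an open subset of $\mathcal C$, and $F\circ\psi+\log|\det D\psi|-F$ is constant, $\psi$ is the identity.

**Theorem 3.8 (Identifiability at the Endpoint).** *Let $F,G_1,\dots,G_N$ be continuous, let $F$ be rigid, and let Assumption 3.5 hold. Every feasible, nondegenerate, $0$-admissible encoder with $\mathrm{Sp}(f)<N(d_S+1)$ is identifying. In particular, if $\hat d_C\ge d_C$ and $\hat d_S\ge d_S$, every minimizer of (3) in this class is identifying.*

The proof is in Appendix D.

### 3.4 The Conditions Are Generic

We perturb a log-density $H$ to $H+w$ with $w$ bounded, and then renormalize. The normalizing constant affects none of our conditions.

**Theorem 3.9 (Genericity).**

*(a) For every $r\ge0$ and $d\ge1$ there is a bounded function $W$ on $\mathbb R^d$, lying in $C_b^\rho$ for all $0\le\rho<r$, with the following property. For every locally integrable $H$ on an open set, $H+\varepsilon W$ is $r$-rough for all but countably many $\varepsilon\in\mathbb R$. If $H\in C^r$, it is $r$-rough for every $\varepsilon\neq0$.*

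*(b) For every such $H$, the function $H+w$ is $r$-rough for generic $w\in C_b^\rho(\mathbb R^d)$ whenever $0\le\rho<r$. It is $0$-rough for generic $w\in L^\infty(\mathbb R^d)$.*

*(c) If $d_C\ge2$ and $F$ is continuous, then $F+w$ is rigid for generic $w\in C_b^0(\mathcal C)$.*

*(d) If $G_1,G_2$ are continuous, then the pair $G_1,G_2+w$ satisfies Assumption 3.5 for generic $w\in C^0_b(\mathcal S)$.*

The proof is in Appendix E. For $d_C\ge2$ and any $d_S$, our results combine as follows.

| Regularity of $h$ | Log-densities | Outcome |
|---|---|---|
| $C^{r+1}$ | $C^\rho$, $\rho<r$ | Generically identifiable from two domains, without sparsity |
| $C^1$ | Locally bounded | Generically identifiable from two domains, without sparsity |
| $C^1$ | Continuous | Generically identifiable from two domains, by minimizing (3) |
| $C^{r+1}$ | $C^\rho$, $\rho>r$ | Not identifiable from any number of domains |

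## 4 Implementation: Multi-Domain GAN without Sparsity

Shrestha and Fu implement LDM with a generator $\hat g$ that receives a shared content code $\hat c$ and an independent style code $\hat s^{(n)}$. Training matches $\hat g(\hat c,\hat s^{(n)})$ to $x^{(n)}$ in distribution, and an $\ell_1$ penalty stands in for (3). Under our conditions, no sparsity term is needed at the population level.

**Corollary 4.1.** *Assume the model hypotheses of Theorem 3.6. Suppose that $\hat g$ is a bijection onto $\mathcal X$ that matches every domain, and that $\hat g^{-1}$ is $r$-admissible. If $\hat c$ is not almost surely constant, then $\hat g^{-1}$ is identifying.*

*Proof.* The vector $\hat g^{-1}(x^{(n)})$ has the law of $(\hat c,\hat s^{(n)})$. So $\hat g^{-1}$ is feasible and has nonconstant content, and Theorem 3.6(a) applies. ∎

## 5 Related Works

**Unaligned Multi-Domain Learning.** Proposition 3.2 applies to the content guarantees of Kong et al. (2022), Xie et al. (2023), Shrestha and Fu (2025) and Timilsina et al. (2026). It does not affect results that identify the *changing* variables from derivatives of likelihood ratios, such as that of Li et al. (2023). Our Lemma A.2 is a derivative-free version of their argument.

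**Measure-Preserving Automorphisms.** These maps are the classical obstruction in nonlinear ICA (Hyvärinen and Pajunen, 1999; Xi and Bloem-Reddy, 2023). Dadgostari and Nazemi (2026) give related counterexamples for blocks under isotropy-preserving interventions. Theorem 3.3 uses the classical idea, with the optimal regularity supplied by Dacorogna and Moser (1990).

**Identifiability from Singularities.** The principle that a smooth Jacobian cannot absorb a singularity of the density is not new. Barin-Pacela et al. (2024) use axis-aligned jumps to recover quantized factors. Manring and Huang (2026) use kinks to recover i.i.d. scalar sources of known law under real analytic mixing. We recover multidimensional blocks exactly, with unknown laws and dimensions, and with maps that may be only $C^1$. In exchange, we need a dense set of singularities, which Theorem 3.3(a) shows to be unavoidable for the content.

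**Prescribed Jacobians.** Burago and Kleiner (1998) and McMullen (1998) constructed densities that are not Jacobians of bi-Lipschitz maps. We derive rigidity from the generic form of this result, due to Dymond et al. (2018). The genericity of dense strict local maxima is classical on an interval (Drobot and Morayne, 1985).

## 6 An Explicit Example

Let $(t_j)$ enumerate the rationals, and define
$$W(y)=\sum_{\xi\in\Xi}\omega(\xi\cdot y),\qquad
\omega(t)=\begin{cases}\sum_{j\ge1}j\,2^{-jr}\cos(2^jt),&r>0,\\[2pt] \sum_{j\ge1}2^{-j}\,\mathbf 1[t>t_j],&r=0.\end{cases} \tag{4}$$
This is the function in Theorem 3.9(a). Give $c$ and $s^{(1)}$ densities proportional to $\exp(-\|y\|^2/2+\varepsilon W(y))$ in their respective dimensions, and let $s^{(2)}$ be any nonsingular Gaussian.

For every $\varepsilon\ne0$ and all $d_C,d_S$, Theorem 3.6(i) applies to these two domains. For $\varepsilon=0$ and $d_C\geq2$, the model is not identifiable. If $f$ and $g$ are $C^\infty$, then $r$ can be chosen freely, so the identifiable densities can have any prescribed finite number of derivatives.

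## 7 Conclusion

We replaced an unsatisfiable assumption by generic conditions under which two unaligned domains determine content, style and their dimensions. The deciding factor is the regularity of the latent densities relative to that of the encoder, and we determined the threshold.

**Limitations.** The results concern exact population constraints, and we report no experiments. Identifiable models can be arbitrarily close to nonidentifiable ones, so finite-sample guarantees would need a quantitative form of roughness. The threshold is sharp, but we do not characterize every individual identifiable density. The endpoints $\rho=r$ for integers $r\ge1$ remain open, as does the case of merely Lipschitz encoders.

## References

- V. Barin-Pacela, K. Ahuja, S. Lacoste-Julien, P. Vincent. On the identifiability of quantized factors. *CLeaR*, 2024.
- D. Burago, B. Kleiner. Separated nets in Euclidean space and Jacobians of biLipschitz maps. *Geom. Funct. Anal.* 8, 1998.
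- B. Dacorogna, J. Moser. On a partial differential equation involving the Jacobian determinant. *Ann. Inst. H. Poincaré C* 7, 1990.
- F. Dadgostari, N. Nazemi. Equilibrium causal games: separation, identification, and the identifiability of cyclic latent states. arXiv:2607.19531, 2026.
- V. Drobot, M. Morayne. Continuous functions with a dense set of proper local maxima. *Amer. Math. Monthly* 92, 1985.
- M. Dymond, V. Kaluža, E. Kopecká. Mapping $n$ grid points onto a square forces an arbitrarily large Lipschitz constant. *Geom. Funct. Anal.* 28, 2018. arXiv:1704.01940.
- L. Hörmander. *The Analysis of Linear Partial Differential Operators I.* Springer, 1983.
- A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12, 1999.
- L. Kong et al. Partial identifiability for domain adaptation. *ICML*, 2022. arXiv:2306.06510.
- Z. Li et al. Subspace identification for multi-source domain adaptation. *NeurIPS*, 2023. arXiv:2310.04723.
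- I. Manring, K. Huang. Kinks vs. smoothness: identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926, 2026.
- C. McMullen. Lipschitz maps and nets in Euclidean space. *Geom. Funct. Anal.* 8, 1998.
- S. Shrestha, X. Fu. Content-style learning from unaligned domains: identifiability under unknown latent dimensions. *ICLR*, 2025. arXiv:2411.03755.
- S. Timilsina, H.-S. Nguyen, S. Shrestha, X. Fu. Content-style identification via differential independence. arXiv:2605.17827, 2026.
- Q. Xi, B. Bloem-Reddy. Indeterminacy in generative models: characterization and strong identifiability. *AISTATS*, 2023.
- S. Xie, L. Kong, M. Gong, K. Zhang. Multi-domain image generation and translation with identifiability guarantees. *ICLR*, 2023.

## Appendix A: Preliminaries

### A.1 Notation

Write $h=(u,v)$, where $u=f_C\circ g$ and $v=f_S\circ g$. Let $E_u(z),E_v(z)\subseteq\mathbb R^D$ be the row spaces of $Du(z),Dv(z)$. Set
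$$a=\max_z\dim E_u(z),\qquad b=\max_z\dim E_v(z),\qquad R=\{z:\operatorname{rank}Dh(z)=D\}.$$
Since $\mathcal Z$ is connected, $a=0$ exactly when $u$ is constant, and likewise for $b$ and $v$. Put $E_C=\mathbb R^{d_C}\times\{0\}$ and $E_S=\{0\}\times\mathbb R^{d_S}$.

### A.2 Useful Facts

**(F1) Lyapunov's convexity theorem.** Given finitely many finite nonatomic measures, every measurable set has a subset that carries exactly half of its mass under each measure.

**(F2) Dacorogna and Moser (1990).** Let $\mathcal O$ be a ball and $\rho>0$ a noninteger. Let $p\in C^\rho(\overline{\mathcal O})$ be positive with $\int_{\mathcal O}p=|\mathcal O|$. Then $p=\det D\Psi$ for a $C^{\rho+1}$ diffeomorphism $\Psi$ of $\overline{\mathcal O}$.

**(F3) Dymond et al. (2018, Theorem 4.1).** Let $Q\subset\mathbb R^d$ be a closed cube, with $d\ge2$. Every positive continuous function on $Q$ is a uniform limit of positive continuous functions that are not almost everywhere equal to $|\det D\Psi|$ for any bi-Lipschitz $\Psi:Q\to\mathbb R^d$.

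**(F4) Weak continuity of determinants.** If uniformly Lipschitz maps $\psi_j:Q\to\mathbb R^d$ converge uniformly to $\psi$, then $\det D\psi_j\to\det D\psi$ weak-$*$ in $L^\infty(Q)$.

### A.3 Product Charts

The first lemma removes the need to know the latent dimensions.

**Lemma A.1.** *Let $\mathbb P$ be a law on $\mathcal Z$ with locally integrable log-density $\Lambda$. Let $h=(u,v)$ be injective and $C^{r+1}$, and put $\nu_u=u_\#\mathbb P$ and $\nu_v=v_\#\mathbb P$. Suppose $h_\#\mathbb P=e^{\hat K}(\nu_u\otimes\nu_v)$, where $\hat K$ is a real Borel function and $\hat K\circ h$ is continuous.*

*(a) The set $R$ is open and dense, and $a+b=D$. On $R$ we have $\dim E_u=a$, $\dim E_v=b$ and $E_u\oplus E_v=\mathbb R^D$.*

*(b) Suppose $a,b\ge1$. Each $z_0\in R$ has a neighborhood $U\subseteq R$ and a $C^{r+1}$ diffeomorphism $\Phi=(\bar u,\bar v):U\to Q_u\times Q_v$ onto a product of open cubes. Here $\bar u$ consists of $a$ coordinates of $u$, and $\bar v$ of $b$ coordinates of $v$. There are $A\in L^1(Q_u)$ and $B\in L^1(Q_v)$ with*
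$$\Lambda-\hat K\circ h=A(\bar u)+B(\bar v)+\log|\det D\Phi|\quad\text{a.e. on }U. \tag{5}$$
*The chart depends only on $h$ and $z_0$. The function $A$ depends on $\mathbb P$ only through $\nu_u$.*

*Proof.* (a) Clearly $R$ is open. In any nonempty open set, the rank of $Dh$ is constant near a point where it is largest. By the constant rank theorem and injectivity, that rank is $D$. Hence $R$ is dense.

We claim that $a+b\le D$. This is clear if $a=0$ or $b=0$. Otherwise, choose coordinate projections $\pi,\pi'$ onto $\mathbb R^a,\mathbb R^b$ such that $\pi u$ is a submersion near some point, and $\pi'v$ is a submersion near some possibly different point. Since $\mathbb P$ has a positive density, Lebesgue measure on some open cube $O$ is absolutely continuous with respect to the law of $\pi u$. The same holds for a cube $O'$ and $\pi'v$.

The measures $h_\#\mathbb P$ and $\nu_u\otimes\nu_v$ have the same null sets. So the range of $(\pi u,\pi'v)$ contains almost every point of $O\times O'\subseteq\mathbb R^{a+b}$. A $C^1$ image of an open subset of $\mathbb R^D$ is null in any higher dimension, which proves the claim.

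On $R$ we have $E_u+E_v=\mathbb R^D$. Thus $D\le\dim E_u+\dim E_v\le a+b\le D$, and (a) follows.

(b) Choose $\bar u,\bar v$ whose gradients at $z_0$ are bases of $E_u(z_0),E_v(z_0)$. The inverse function theorem gives the chart. Shrink it so that it is relatively compact in a larger one.

On $U$, the rows of $D\bar u$ span $E_u$, so $u\circ\Phi^{-1}$ does not depend on $\bar v$. Hence $u=\alpha(\bar u)$, and similarly $v=\beta(\bar v)$, with $\alpha,\beta$ continuous and injective. For Borel sets $X\subseteq Q_u$ and $Y\subseteq Q_v$, *global* injectivity of $h$ gives
$$h^{-1}(\alpha(X)\times\beta(Y))=\Phi^{-1}(X\times Y).$$
Consequently,
$$\int_{\Phi^{-1}(X\times Y)}e^{\Lambda-\hat K\circ h}\,dz=\nu_u(\alpha(X))\;\nu_v(\beta(Y)).$$
The left side defines a measure on $Q_u\times Q_v$ with positive density. Taking $Y=Q_v$, and then $X=Q_u$, shows that the two factors on the right have positive densities $e^A$ and $e^B$. A change of variables gives (5). Finally, (5) shows that $A(\bar u)+B(\bar v)$ is integrable on $Q_u\times Q_v$, so $A$ and $B$ are integrable by Fubini's theorem. ∎

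**Lemma A.2.** *Under Assumptions 3.1 and 3.5, every feasible $0$-admissible encoder satisfies $E_S\subseteq E_v$ on all of $R$.*

*Proof.* If $a=0$, then $E_v=\mathbb R^D$ on $R$. If $b=0$, then $u$ is injective, so (2a) makes all latent laws equal. This gives $L\equiv0$, contrary to Assumption 3.5.

Suppose $a,b\ge1$. Take $z_0=(c_0,s_0)\in R$ with $s_0$ isolated in its level set. Apply (5) in each domain with $\hat K=0$. By (2a), the function $A$ is the same in all domains. Subtracting gives
$$G_n(s)-G_1(s)=B_n(\bar v)-B_1(\bar v)\quad\text{a.e. on }U.$$
By continuity, $L(s)$ is constant on each fiber of $\bar v$. On the fiber through $z_0$, isolation then forces $s=s_0$ near $z_0$. The tangent space of that fiber is $\ker Dv(z_0)$, so $\ker Dv(z_0)\subseteq E_C$. Equivalently, $E_S\subseteq E_v(z_0)$.

Such points $z_0$ are dense in $R$. Since $Dv$ has constant rank on $R$, the space $E_v$ varies continuously there, and the inclusion extends to all of $R$. ∎

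**Lemma A.3.** *Under Assumption 3.1, a feasible, nondegenerate, $0$-admissible encoder satisfies $\mathrm{Sp}(f)\ge Nb$.*

*Proof.* Each set $\{v_i=0,\ \nabla v_i\ne0\}$ is a $C^1$ hypersurface and is therefore null. So at almost every point, each vanishing coordinate of $v$ has zero gradient, which gives $\|v\|_0\ge\operatorname{rank}Dv$. This rank equals $b$ on $R$, and $R$ has full measure. ∎

## Appendix B: Proofs of Proposition 3.2 and Theorem 3.3

**Proof of Proposition 3.2.** Split $\mathcal S$ into sets $\mathcal T,\mathcal T^c$ of positive Lebesgue measure. By (F1), choose $\mathcal A_1\subseteq\mathcal C\times\mathcal T$ and $\mathcal A_2\subseteq\mathcal C\times\mathcal T^c$ that halve the masses of these two sets in every domain. Then
$$\mathcal A_1\cup\mathcal A_2\qquad\text{and}\qquad\mathcal A_1\cup\big((\mathcal C\times\mathcal T^c)\setminus\mathcal A_2\big)$$
both have probability $1/2$ in every domain. Suppose they equal $\mathcal B\times\mathcal S$ and $\mathcal B'\times\mathcal S$, even up to Lebesgue null sets. Restricting to $\mathcal C\times\mathcal T$ gives $\mathcal B'=\mathcal B$, and restricting to $\mathcal C\times\mathcal T^c$ gives $\mathcal B'=\mathcal C\setminus\mathcal B$, both up to null sets. This is impossible, so one of the two sets violates domain variability. ∎

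**Proof of Theorem 3.3.** Consider a ball of dimension at least two, centered at the origin after translation. Let $T_\theta$ rotate the last two coordinates of $y$ through the angle $\theta\,\zeta(\|y\|^2)$. Here $\zeta$ is smooth, and $\zeta(\|y\|^2)$ equals $1$ near the center and $0$ near the boundary. The map $T_\theta$ is jointly smooth in $(\theta,y)$, has inverse $T_{-\theta}$, and is the identity near the boundary. In polar coordinates for the last two variables it only shifts the angle, so it preserves volume.

*Case (a).* On a smaller ball $\mathcal O$, (F2) gives a $C^{\rho+1}$ diffeomorphism $\Psi$ that carries $e^F dc$ to a multiple of Lebesgue measure. Define
$$\tau(c,s)=\big(\Psi^{-1}T_{s_1}\Psi(c),\,s\big)\quad\text{for }c\in\mathcal O,$$
and let $\tau$ be the identity elsewhere. For each fixed $s$ it preserves the content law, so it preserves the law of every $z^{(n)}$. Its content output depends on $s_1$.

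*Case (b).* On a smaller ball, $L$ has constant rank $k\le N-1\le d_S-2$. Choose smooth local coordinates $y$ in which $L$ depends only on $y_1,\dots,y_k$. Replace the last coordinate by a primitive, in that variable, of the density of $s^{(1)}$ in these coordinates.

In the resulting chart $\Psi$, the first style law has density $1$, and the other style densities depend only on $y_1,\dots,y_k$. Hence $T_\theta$, acting on a ball in this chart, preserves all of them. Set $\tau(c,s)=(c,\Psi^{-1}T_{c_1}\Psi(s))$, extended by the identity.

In both cases, suppose that $f$ is identifying for $g$ with maps $\gamma,\delta$, and for $g\circ\tau^{-1}$ with maps $\gamma',\delta'$. Then $\gamma(c)=\gamma'(\tau_C(c,s))$ and $\delta(s)=\delta'(\tau_S(c,s))$. Injectivity of $\gamma',\delta'$ makes $\tau_C$ a function of $c$ and $\tau_S$ a function of $s$, a contradiction. ∎

## Appendix C: Proofs of Theorems 3.6 and 3.7

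**Proof Outline.** In (5), the term $A(\bar u)$ can be singular only in directions from $E_u$, and $B(\bar v)$ only in directions from $E_v$. Roughness therefore places all content directions in one of these two spaces. We use this to separate the blocks locally, then globally, and finally use (2a) to decide which block is the content.

We prove both theorems together. For Theorem 3.6, take $K=\hat K=0$. Suppose $u$ is nonconstant, so $a\ge1$. If $v$ were constant, $u$ would be injective and (2a) would make all latent laws equal. Every case of the hypotheses excludes this, so $b\ge1$. Hence $E_u$ and $E_v$ are proper subspaces on $R$.

Near any $z_0=(c_0,s_0)\in R$, Lemma A.1 applied to domain 1 gives
$$F(c)+G_1(s)=A(\bar u)+B(\bar v)+J\quad\text{a.e.}, \tag{6}$$
where $J=\log|\det D\Phi|+\hat K\circ h-K$ is $C^r$.

**Step 1: Locating the singular directions.** We show that every $r$-singular direction $\xi$ of $F$ at $c_0$ satisfies
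$$(\xi,0)\in E_u(z_0)\cup E_v(z_0). \tag{7}$$

Suppose not. Let $\varphi$ be as in Definition 3.4, and put $t(c,s)=\varphi(c)$. Since $\nabla t(z_0)\notin E_u(z_0)$, the functions $(\bar u,t)$ extend to a $C^{r+1}$ chart $(\bar u,t,y)$ near $z_0$, where $y$ may be absent. The same holds for $(\bar v,t)$.

Choose a box $U_C\times U_S\subseteq U$ around $z_0$ that lies inside both charts. Fix $\eta\in C_c^\infty(U_S)$ with $\int\eta=1$, and take any $\chi\in C_c^\infty(U_C)$. Multiply (6) by $\chi(c)\eta(s)$, and push each term forward under $t$.

- In the chart $(\bar u,t,y)$, the measure $\chi\eta\,dz$ has a compactly supported $C^r$ density $m$. The $A$ term therefore has density
$$t\mapsto\iint A(\bar u)\,m(\bar u,t,y)\,d\bar u\,dy.$$
This is $C^r$, because $A$ is integrable and does not involve $t$.
- The $B$ term has a $C^r$ density by the same argument in the other chart.
- The $J$ term has a $C^r$ density, because $Jm$ is $C^r$ with compact support.
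- The $G_1$ term is $(\int\eta G_1)\,\varphi_\#(\chi\,dc)$. It has a smooth density, because $\nabla\varphi\ne0$ on $U_C$.

The remaining term is $\varphi_\#(\chi F\,dc)$. It thus has a $C^r$ density for every $\chi\in C_c^\infty(U_C)$, contradicting the choice of $\xi$. This proves (7).

**Step 2: Local separation.** Let $V_u=\{\xi:(\xi,0)\in E_u(z_0)\}$, and define $V_v$ in the same way. By Lemma A.1(a), $V_u\cap V_v=\{0\}$. If $c_0$ belongs to the dense set in Definition 3.4, then (7) forces one of these subspaces to be $\mathbb R^{d_C}$. Thus
$$E_C\subseteq E_u(z_0)\quad\text{or}\quad E_C\subseteq E_v(z_0).$$

If $G_1$ is rough, the symmetric argument places $E_S$ in $E_u(z_0)$ or $E_v(z_0)$ whenever $s_0$ lies in a dense set. Under hypothesis (ii), Lemma A.2 gives $E_S\subseteq E_v(z_0)$ directly. Since $R$ is open and dense, the conclusions for $E_C$ and $E_S$ hold together on a dense subset of $\mathcal Z$.

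A proper subspace cannot contain both $E_C$ and $E_S$. Counting dimensions gives $\{E_u,E_v\}=\{E_C,E_S\}$ on this dense set. By continuity,
$$\|\partial_cu\|\,\|\partial_su\|=0\quad\text{and}\quad\|\partial_cv\|\,\|\partial_sv\|=0\quad\text{on }\mathcal Z. \tag{8}$$

**Step 3: Global separation.** Suppose that $\partial_cu(c_0,s_0)\ne0$ and $\partial_su(c_1,s_1)\ne0$ for some two points of $\mathcal Z$.

Around any point where $\partial_cu\ne0$, equation (8) gives a box on which $\partial_su=0$. On that box neither $u$ nor $\partial_cu$ depends on $s$. Therefore
$$\{s\in\mathcal S:\partial_cu(c_0,s)=\partial_cu(c_0,s_0)\}$$
is open as well as closed, and so equals $\mathcal S$. In particular, $\partial_cu(c_0,s_1)\ne0$. The symmetric argument on $\mathcal C$ gives $\partial_su(c_0,s_1)\ne0$. This contradicts (8).

Hence one of $\partial_cu,\partial_su$ vanishes identically, and by connectedness $u$ depends on only one block. The same is true of $v$. Since $h$ is injective, they depend on different blocks, and each is an injective function of its block.

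**Step 4: Labeling the blocks.** If $u$ were an injective function of $s$, then (2a) would make all style laws equal. So $u=\gamma(c)$ and $v=\delta(s)$, with $\gamma,\delta$ injective.

A $C^1$ map does not increase Hausdorff dimension, and an injective $C^1$ map is an immersion somewhere. The images $\gamma(\mathcal C)$ and $\delta(\mathcal S)$ therefore have dimensions $d_C$ and $d_S$. This proves Theorem 3.6(a) and Theorem 3.7.

**Step 5: The sparse criterion.** Let $f$ be nondegenerate. If $u$ is constant, then $b=D$, and Lemma A.3 gives $\mathrm{Sp}(f)\ge ND$. Otherwise $f$ is identifying, so $b=d_S$ and $\mathrm{Sp}(f)\ge Nd_S$. The padded encoder $g^{-1}$ attains $Nd_S$. This proves Theorem 3.6(b). ∎

## Appendix D: Proof of Theorem 3.8

**Proof Outline.** Sparsity and the likelihood ratios identify the style. Any remaining dependence of $u$ on $s$ would produce a local symmetry of the content density, which rigidity forbids.

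**Step 1: Style identification.** Lemma A.3 and the bound on $\mathrm{Sp}(f)$ give $b\le d_S$. Lemma A.2 then gives $E_v=E_S$ on $R$. Hence $\partial_cv=0$ on $\mathcal Z$, so $v=\delta(s)$. Moreover, $b=d_S$ and $a=d_C$.

**Step 2: Content identification.** Take the chart of Lemma A.1 at $(c_0,s_0)\in R$, for domain 1. By (5), $A(\bar u)+B(\bar v)$ agrees almost everywhere on $Q_u\times Q_v$ with a continuous function. Fixing a typical value of either variable shows that $A$ and $B$ have continuous versions. For these versions, (5) holds everywhere on $U$.

Because $\bar v$ depends only on $s$, the matrix $D\Phi$ is block triangular. On a box $U_C\times U_S\subseteq U$ around $(c_0,s_0)$, equation (5) becomes
$$F(c)=A(\bar u(c,s))+\log|\det\partial_c\bar u(c,s)|+k(s) \tag{9}$$
for some function $k$.

Each $\bar u(\cdot,s)$ is a diffeomorphism of $U_C$ onto an open set. So for all $s$ near $s_0$, the map
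$$\psi_s=\bar u(\cdot,s_0)^{-1}\circ\bar u(\cdot,s)$$
is defined on a fixed ball around $c_0$. Evaluate (9) at $(c,s)$ and at $(\psi_s(c),s_0)$. The chain rule gives
$$F(\psi_s(c))+\log|\det D\psi_s(c)|-F(c)=k(s_0)-k(s).$$
By rigidity, $\psi_s$ is the identity. Thus $\partial_s\bar u(c_0,s_0)=0$. The rows of $D\bar u$ span $E_u$, so $\partial_su(c_0,s_0)=0$.

Since $R$ is dense and $\mathcal S$ is connected, $u=\gamma(c)$. Both $\gamma$ and $\delta$ are injective because $h$ is. The statement about minimizers follows by comparison with the padded encoder $g^{-1}$. ∎

## Appendix E: Proof of Theorem 3.9

**Part (a).** Take $W$ from (4). It is bounded. For $0\le\rho<r$, the series for $\omega$ converges in $C_b^\rho$, because $\|\cos(2^j\cdot)\|_{C_b^\rho}=O(2^{j\rho})$.

Let $m\in C_c^\infty(\mathbb R)$ be nonnegative and nonzero. We claim that $m\omega$ has no $C^r$ version. For $r=0$, it jumps at every rational where $m>0$. For $r>0$, the rapid decay of $\hat m$ gives, for every $M$,
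$$\widehat{m\omega}(2^j)=\tfrac12\,j\,2^{-jr}\int m+O(2^{-jM}),$$
since all other frequencies of $\omega$ lie at distance at least $2^{j-1}$ from $2^j$. A compactly supported $C^r$ function has Fourier transform $O(|\lambda|^{-r})$, so the claim follows.

Let $\Omega$ be the domain of $H$. For each rational ball $O$ with closure in $\Omega$, fix a nonnegative nonzero $\chi_O\in C_c^\infty(O)$. For $\xi\in\Xi$, let $T_{O,\xi}H\in L^1(\mathbb R)$ be the density of the push-forward of $\chi_OH\,dy$ under $y\mapsto\xi\cdot y$. If none of these countably many functions is $C^r$, then every $\xi\in\Xi$ is singular at every point, and $H$ is $r$-rough.

Consider $T_{O,\xi}W$. A summand $\omega(\xi'\cdot y)$ with $\xi'\ne\xi$ contributes a smooth function, as one sees in linear coordinates that include both $\xi\cdot y$ and $\xi'\cdot y$. The summand with $\xi'=\xi$ contributes $m\omega$, where $m=T_{O,\xi}1$. Hence $T_{O,\xi}W\notin C^r$.

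By linearity, for each pair $(O,\xi)$ at most one $\varepsilon$ makes $T_{O,\xi}(H+\varepsilon W)$ a $C^r$ function. If $H\in C^r$, that value is $0$.

**Part (b).** Let $\mathfrak B$ be the Banach space in question. It contains $W$. Fix $(O,\xi)$ and a compact interval $I$ containing $\xi\cdot O$. Let $\mathfrak C$ be the Banach space of $C^r$ functions on $\mathbb R$ supported in $I$.

The pairs $(w,k)\in\mathfrak B\times\mathfrak C$ with $T_{O,\xi}w=k$ form a closed subspace. Its projection to $\mathfrak B$ misses $W$, so that projection is meager by the open mapping theorem. The set of $w$ with $T_{O,\xi}(H+w)\in C^r$ is either empty or a translate of this projection. A countable union over $(O,\xi)$ finishes the proof.

**Part (c).** Write $p_w=e^{F+w}$. Fix disjoint closed rational cubes $Q,Q'\subset\mathcal C$ and an integer $M\geq1$. Let $\mathcal E(Q,Q',M)$ be the set of $w$ for which there are an $M$-bi-Lipschitz map $\psi:Q\to Q'$ and a number $\kappa$ with $1/M\le|\kappa|\le M$ such that
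$$p_w(\psi)\det D\psi=\kappa\,p_w\quad\text{a.e. on }Q. \tag{10}$$
If $F+w$ is not rigid, restrict the offending diffeomorphism to a small cube around a point that it moves. This places $w$ in one of these countably many sets. It remains to show that each set is closed and has empty interior.

*Closedness.* Let $w_j\to w$ uniformly, with witnesses $\psi_j,\kappa_j$. By the Arzelà–Ascoli theorem, along a subsequence $\kappa_j\to\kappa$ and $\psi_j\to\psi$ uniformly, where $\psi:Q\to Q'$ is $M$-bi-Lipschitz. By (10), $\det D\psi_j\to\kappa p_w/p_w(\psi)$ in $L^\infty$. By (F4), this limit is $\det D\psi$.

*Empty interior.* Given $w$, make an arbitrarily small uniform change on $Q\cup Q'$ so that $p_w$ is smooth on $Q'$ and, by (F3), is not the absolute Jacobian of any bi-Lipschitz map on $Q$. Tietze's theorem extends this change to $\mathcal C$ with the same bound.

Let $\ell$ be the smallest first coordinate in $Q'$, and define on $Q'$
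$$\Psi(y)=\Big(\int_\ell^{y_1}p_w(t,y_2,\dots,y_{d_C})\,dt,\ y_2,\dots,y_{d_C}\Big).$$
This map is bi-Lipschitz, with $\det D\Psi=p_w$. If (10) held, then $\Psi\circ\psi$ with its first coordinate divided by $\kappa$ would be bi-Lipschitz with Jacobian $p_w$ on $Q$. This is impossible, so the perturbed $w$ lies outside $\mathcal E(Q,Q',M)$.

**Part (d).** Put $L_w=G_2-G_1+w$. For a closed rational ball $O\subset\mathcal S$ and an integer $j\geq1$, consider two properties:

1. The set of maximizers of $L_w$ on $O$ has diameter less than $1/j$.
2. Some closed rational ball $O'\subseteq O$ satisfies $\max_{O'}L_w>\max_{\partial O'}L_w$.

Both properties are open in $w$, by compactness. The first is dense: add a low, narrow bump centered at a maximizer. The second is dense: choose $O'$ on which $L_w$ oscillates by less than $\varepsilon$, and add a bump of height $2\varepsilon$ supported in its interior.

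A generic $w$ therefore has both properties for all $O$ and $j$. Then every ball in $\mathcal S$ contains a ball on which $L_w$ has a unique maximizer, and this maximizer is interior. It is a strict local maximum, so it is isolated in its level set. Such points are dense, which is Assumption 3.5. ∎
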